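\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\fM{\mathfrak{M}}
\def\fB{\mathfrak{B}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\title{Which Curves Are Optimal Dividend Barriers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A firm whose surplus is a Brownian motion with positive drift pays dividends until ruin. Payments are discounted at a rate $\rho(R)$, where $R$ is an independent Cox--Ingersoll--Ross process satisfying the Feller condition. We ask which curves $r\mapsto b(r)$ occur as the optimal dividend barrier when $\rho$ is left free and, in particular, need not be monotone.

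If $\rho$ may be any nonzero Radon measure, acting through the local times of $R$, the optimal barriers are exactly the lower semicontinuous functions $(0,\infty)\to(0,\infty]$ that are not identically infinite. Every measure with barrier $b$ has the same null sets as the law of $R$ when the uncontrolled surplus first reaches $b(R)$ before ruin. It follows that a positive curve of locally bounded variation is the barrier of a locally integrable rate if and only if it is locally absolutely continuous. Finally, the barriers of smooth positive rates are exactly the smooth positive functions, with no restriction on shape or growth.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Problem}

In the Brownian dividend problem with positive drift and a constant discount rate, the firm pays out whatever exceeds a fixed level. As the rate runs through $(0,\infty)$, so does the level. Every constant barrier is therefore optimal for suitably impatient shareholders.

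Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG} replace the constant rate by $\rho(R_t)$, where $R$ is a Cox--Ingersoll--Ross (CIR) short rate independent of the surplus. For nondecreasing $\rho$ satisfying some growth and continuity conditions, they show that the optimal barrier is $b(R_t)$, with $b$ continuous and nonincreasing. They also point out \cite[Remark 2.3]{BDFG} that $\rho$ can be read as a description of the shareholders' time preferences, and that the form of such preferences is not known. This suggests a question. \emph{If $\rho$ is unknown, what does the model predict about $b$? Which curves are optimal barriers for some $\rho$?}

The problem cannot be solved one interest rate level at a time. The value $b(r)$ depends on the whole function $\rho$, through a two-dimensional free boundary problem with no explicit solution.

\subsection{Methodology and Results}

We keep the dynamics of \cite{BDFG}: positive drift, independent Brownian motions and the Feller condition. We drop the restrictions on $\rho$ other than nonnegativity. It is convenient to close the class of rates under vague limits, so we discount by $\exp(-\int L^x_t\,\nu(dx))$, where $L$ is the occupation density of $R$ and $\nu$ is a nonzero Radon measure on $(0,\infty)$. A rate corresponds to $\nu(dr)=\rho(r)dr$. We obtain three results.

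First, the optimal barriers are exactly the lower semicontinuous functions from $(0,\infty)$ to $(0,\infty]$ that are finite somewhere (Theorem \ref{thm:main}). For the proof we prescribe the barrier at finitely many points and look for a measure with atoms there. This finite-dimensional problem is solved by the Poincar\'e--Miranda theorem. A compactness estimate and a non-degeneracy estimate then let us pass to the limit without moving the barrier.

Second, we determine when the measure is a rate. Let the surplus run without dividends until it reaches the barrier, and record the interest rate at that time if ruin has not occurred. The resulting law has the same null sets as $\nu$ (Theorem \ref{thm:hit}). Since the state space is a plane, the F.\ and M.\ Riesz theorem makes this explicit: a positive real-valued curve of locally bounded variation is the barrier of a locally integrable rate if and only if it is locally absolutely continuous (Corollary \ref{cor:rates}). In particular, the barriers of \cite{BDFG} are locally absolutely continuous on $(0,\infty)$.

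Third, the barrier is finite and $C^\infty$ on an open interval if and only if $\nu$ has a strictly positive $C^\infty$ density there (Theorem \ref{thm:smooth}). Hence the barriers of smooth positive rates are exactly the smooth positive functions (Corollary \ref{cor:smooth}).

\subsection{Related Literature}

For the constant-rate problem we refer to \cite{JS}. Interest rates driven by a finite Markov chain are treated in \cite{AGRS,JP}, and an Ornstein--Uhlenbeck rate in \cite{EKS}. The link between dividends and the stopping of a reflected diffusion is due to De Angelis and Ekstr\"om \cite{DE} and was developed in \cite{DeA,BDFG}. Sections \ref{sec:basic} and \ref{sec:link} adapt it to our setting. We give proofs because the verification argument in \cite{BDFG} uses monotonicity and second derivatives, which are not available here.

The closest inverse result that we know is that of Kruse and Strack \cite{KS}. For a one-dimensional diffusion on a finite horizon, under a single crossing condition, they show that every c\`adl\`ag stopping boundary with summable downward jumps becomes optimal after a suitable function of time is added to the payoff. They obtain this function in closed form. In our problem the unknown is a coefficient of the equation, the barrier depends on a recurrent diffusion instead of time, and it need not have one-sided limits. A different kind of inverse stopping problem, in which a diffusion is recovered from values, is studied in \cite{EH}.

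Theorem \ref{thm:hit} is related in spirit to the conformal Skorokhod embeddings of Gross \cite{Gr} and of Boudabra and Markowsky \cite{BM}, where a planar domain is built so that one coordinate of the Brownian exit point has a given law. Its proof studies a directional derivative of the solution of an obstacle problem, a device familiar from Baiocchi's treatment of the dam problem \cite{Ba}. One half of Theorem \ref{thm:smooth} rests on the regularity theory of Caffarelli \cite{Ca77,Ca98} and Kinderlehrer and Nirenberg \cite{KN}. See \cite{SS} for an early use of that theory in singular control, and \cite{DS,DL} for probabilistic regularity results on stopping boundaries.

\subsection{Plan of the paper}

Section \ref{sec:setting} contains the model and an integrability estimate. Section \ref{sec:OS} solves the dividend problem for a given $\nu$ and studies its dependence on $\nu$. The set of optimal barriers is found in Section \ref{sec:inverse}. Section \ref{sec:rates} deals with rates, and Section \ref{sec:final} discusses the results.

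\section{Problem Setting and a Preliminary Estimate}\label{sec:setting}

\subsection{Problem Formulation and Assumptions}

Let $B$ and $W$ be independent Brownian motions. Stopping times and adapted processes refer to their augmented filtration. Throughout the paper
\[
\mu,\sigma,k,\theta,\gamma>0,\qquad 2k\theta\ge\gamma^2,\qquad \lambda:=2\mu/\sigma^2 .
\]
For $(r,z)\in\cO:=(0,\infty)\times[0,\infty)$, the uncontrolled surplus and the interest rate are
\[
Z_t=z+X_t,\quad X_t:=\mu t+\sigma B_t,\qquad
dR_t=k(\theta-R_t)\,dt+\gamma\sqrt{R_t}\,dW_t,\quad R_0=r .
\]
We write $\E_{r,z}$ or $\E_r$ when the starting point needs to be shown. The generator of $(R,Z)$ is
\[
\cL=\tfrac12\sigma^2\partial_{zz}+\mu\partial_z+\tfrac12\gamma^2r\,\partial_{rr}+k(\theta-r)\partial_r .
\]
The solvency level is normalised to zero, and $\tau_0:=\inf\{t\ge0:Z_t\le0\}$.

The process $R$ is a positive recurrent diffusion on $(0,\infty)$. We use the following standard facts, which follow from its scale function, its speed measure and the Ray--Knight theorem (see \cite[Chapters VI, VII and XI]{RY}).
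\begin{itemize}
\item[(R1)] There is a jointly continuous $L^x_t$ with $\int_0^tf(R_s)ds=\int f(x)L^x_tdx$ for Borel $f\ge0$. The map $x\mapsto L^x_t$ is strictly positive in the interior of the range of $R$ on $[0,t]$ and vanishes elsewhere.
\item[(R2)] Hitting times of points have finite mean.
\item[(R3)] For each interval $I\Subset(0,\infty)$ there is a constant $C$ with the following property. Let $R$ start in $(x_1,x_2)\subset I$ at distance $\eps$ from one endpoint, and let $\eta$ be the exit time from $(x_1,x_2)$. Then $\sup_x\E[L^x_\eta]\le C\eps$, and the probability of leaving through the other endpoint lies between $C^{-1}\eps/(x_2-x_1)$ and $C\eps/(x_2-x_1)$.
\end{itemize}

Let $\fM$ be the set of nonzero, nonnegative Radon measures on $(0,\infty)$. We call them \emph{discount measures}, and for $\nu\in\fM$ we set
\[
A_t:=\int L^x_t\,\nu(dx),\qquad \Lambda_t:=e^{-A_t}.
\]
If $\nu(dr)=\rho(r)dr$, then $A_t=\int_0^t\rho(R_s)ds$ and we call $\rho$ a \emph{discount rate}. Thus a discount rate is a nonnegative, locally integrable function that is not a.e.\ zero.

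A dividend strategy is an adapted, nondecreasing, right-continuous process $D$ with $D_{0-}=0$. Put $Z^D:=Z-D$ and $\tau^D:=\inf\{t\ge0:Z^D_t\le0\}$. The strategy is admissible if $Z^D_t\ge0$ for all finite $t\le\tau^D$. The value function is
\begin{equation}\label{eq:V}
V(r,z):=\sup_{D\text{ admissible}}\E_{r,z}\Big[\int_{[0,\tau^D]}\Lambda_t\,dD_t\Big].
\end{equation}

Our candidate barriers form the set
\[
\fB:=\{a:(0,\infty)\to(0,\infty]\ :\ a\text{ is lower semicontinuous and }a\not\equiv\infty\}.
\]
Each $a\in\fB$ is bounded away from zero on compact sets and defines the strategy
\[
D^a_t:=\sup_{0\le s\le t}\,[Z_s-a(R_s)]^+ .
\]
It is right-continuous because $s\mapsto Z_s-a(R_s)$ is upper semicontinuous. It is admissible because a jump at time $t$ leaves the surplus at $a(R_t)>0$.

We will see that $V$ is $C^1$ in $z$. The \emph{optimal barrier} of $\nu$ is
\begin{equation}\label{eq:b}
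b_\nu(r):=\inf\{z\ge0:V_z(r,z)=1\},\qquad\inf\varnothing=\infty .
\end{equation}
The name is justified by Proposition \ref{prop:link}. Our problem is to describe the range of $\nu\mapsto b_\nu$.

\subsection{An Integrability Estimate}

Let $S_t:=\sup_{s\le t}(-X_s)$ and $\overline X_t:=\sup_{s\le t}X_s$. Girsanov's theorem gives $\P(S_t>y)=e^{-\lambda y}\P(\overline X_t>y)$ for $y\ge0$. By time reversal, $\overline X_t-X_t$ has the law of $S_t$. Hence
\begin{equation}\label{eq:ES}
\E[e^{\lambda S_t}]=1+\lambda\E[\overline X_t]=1+\lambda\mu t+\lambda\E[S_t]\le2+\lambda\mu t .
\end{equation}

\begin{lemma}\label{lem:dom}
Fix $r>0$, $c>0$ and a compact interval $J\subset(0,\infty)$. Set
\[
\overline\Lambda_t:=\exp\Big(-c\min_{x\in J}L^x_t\Big),\qquad
\Xi_T:=\sup_{t\ge T}\overline\Lambda_t\big(e^{\lambda S_t}+|X_t|\big).
\]
Then $\Lambda\le\overline\Lambda$ whenever $\nu(J)\ge c$. Moreover $\E_r\int_0^\infty\overline\Lambda_tdt<\infty$, $\E_r[\Xi_0]<\infty$, and $\E_r[\Xi_T]\to0$ as $T\to\infty$.
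\end{lemma}

\begin{proof}
The first claim is clear. Choose $0<x_1<x_2$ with $J\cup\{r\}\subset(x_1,x_2)$. Let $T_0=0$, and let $T_{n+1}$ be the first return to $r$ after $R$ has visited both $x_1$ and $x_2$ following $T_n$. By (R1) and (R2), $\kappa:=\E[\overline\Lambda_{T_1}]<1$ and $\E[T_1]<\infty$. The minimum of a sum is at least the sum of the minima, so the strong Markov property gives $\E[\overline\Lambda_{T_n}]\le\kappa^n$. Therefore $\E\int_0^\infty\overline\Lambda_tdt\le\E[T_1]/(1-\kappa)$.

The process $H_t:=e^{\lambda S_t}+\sup_{s\le t}|X_s|$ is nondecreasing and independent of $R$, and $\E[H_t]\le C(1+t)$ by \eqref{eq:ES}. Since $\overline\Lambda_tH_t\le\int_t^\infty H_s\,d(-\overline\Lambda_s)$,
\[
\E[\Xi_T]\le C\,\E\int_T^\infty(1+s)\,d(-\overline\Lambda_s).
\]
For $T=0$ the right-hand side equals $C(1+\E\int_0^\infty\overline\Lambda_sds)$, which is finite. It therefore tends to zero as $T\to\infty$.
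\end{proof}

\section{The Auxiliary Optimal Stopping Problem}\label{sec:OS}

Fix $\nu\in\fM$. Following \cite{DE,BDFG}, set
\[
K^z_t:=z+X_t+(S_t-z)^+,\qquad G^z_t:=e^{\lambda(S_t-z)^+}\Lambda_t,\qquad
U(r,z):=\sup_\tau\E_r[G^z_\tau].
\]
The process $K^z$ is $Z$ reflected at zero, so $K^z=Z$ and $G^z=\Lambda$ up to $\tau_0$. By Lemma \ref{lem:dom}, $\sup_tG^z_t$ is integrable and $G^z_t\to0$ a.s. We allow $\tau=\infty$ and put $G^z_\infty:=0$.

\subsection{Basic Properties of $U$}\label{sec:basic}

\begin{lemma}\label{lem:U}
The function $U$ is finite and continuous on $\cO$. For $\eps>0$,
\begin{equation}\label{eq:lip}
1\le U(r,z+\eps)\le U(r,z)\le e^{\lambda\eps}U(r,z+\eps).
\end{equation}
Moreover,
\begin{equation}\label{eq:int}
\int_0^\infty\big(U(r,y)-1\big)dy\le\mu\,\E_r\int_0^\infty\Lambda_tdt<\infty .
\end{equation}
In particular $U(r,z)\downarrow1$ as $z\to\infty$, locally uniformly in $r$.
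\end{lemma}

\begin{proof}
Finiteness follows from Lemma \ref{lem:dom}, and \eqref{eq:lip} from the definition. As in the proof of Lemma \ref{lem:dom}, $U(r,y)\le\E\int_0^\infty e^{\lambda(S_t-y)^+}d(-\Lambda_t)$. By \eqref{eq:ES},
\[
\int_0^\infty\E\big[e^{\lambda(S_t-y)^+}-1\big]dy=\E\big[\lambda^{-1}(e^{\lambda S_t}-1)-S_t\big]=\mu t .
\]
Independence of $S$ and $\Lambda$ now gives \eqref{eq:int}.

Let $T$ be the hitting time of $r'$ by $R$, and let $S'$ be the analogue of $S$ for $X_{T+\cdot}-X_T$. Then $(S_{T+t}-z)^+\ge(S'_t-z)^+-X_T^+$. Waiting until $T$ and then using an arbitrary stopping rule for $(r',z)$ yields
\[
U(r,z)\ge\E_r\big[e^{-\lambda X_T^+-A_T}\big]\,U(r',z).
\]
By (R3), $T$ and $A_T$ tend to zero in probability as $|r-r'|\to0$ within a compact set. The expectation therefore tends to one. Exchanging $r$ and $r'$ and using \eqref{eq:lip}, we obtain continuity. The last claim follows from \eqref{eq:int} and Dini's theorem.
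\end{proof}

Define
\[
\cC:=\{U>1\},\qquad\cS:=\{U=1\},\qquad b(r):=\inf\{z\ge0:U(r,z)=1\}.
\]
Then $\cS=\{(r,z)\in\cO:z\ge b(r)\}$ is closed in $\cO$. The gain process is continuous and has an integrable supremum. The general theory of optimal stopping \cite[Chapter 3]{Sh}, applied to the Markov process $(R,K,G)$, gives the following. The process $G^z_tU(R_t,K^z_t)$ is a supermartingale, it is a martingale up to
\[
\tau_*:=\inf\{t\ge0:(R_t,K^z_t)\in\cS\},
\]
and $U(r,z)=\E_r[G^z_{\tau_*}]$.

\begin{lemma}\label{lem:b}
We have $b\in\fB$, and $b=\infty$ outside the support of $\nu$.
\end{lemma}

\begin{proof}
The function $b$ is lower semicontinuous because $\cS$ is closed. If $b\equiv\infty$, then $\tau_*=\infty$ and $U=0$, which is false. If $r$ lies in an open interval $I\Subset(0,\infty)$ with $\nu(I)=0$, stopping at the exit time $\eta$ of $R$ from $I$ gives $U(r,z)\ge\E[e^{\lambda(S_\eta-z)^+}]>1$ for all $z$.

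It remains to prove $U(r,0)>1$. The small-time argument of \cite[Lemma 3.8]{BDFG} is not enough, since an atom of $\nu$ at $r$ makes $A_t$ of the same order as $S_t$. For small $\eps>0$, let $T$ be the exit time of $R$ from $(r-\eps,r+\eps)$ and put
\[
\tau:=\inf\{t\ge T:R_t\notin(r,r+1)\}.
\]
By (R3), with positive constants independent of $\eps$,
\[
\E[\tau+A_\tau]\le C\eps,\qquad\P\Big(\max_{t\le\tau}R_t\ge r+y\Big)\ge\frac{c\,\eps}{y}\quad\text{for }\eps\le y\le1 .
\]
The Burkholder--Davis--Gundy inequality then gives
\[
c\,\eps\log(1/\eps)\le\E\Big[\max_{t\le\tau}(R_t-r)\Big]\le C\,\E[\tau+\sqrt\tau].
\]
Hence $\E[\sqrt\tau]/\eps\to\infty$ as $\eps\to0$. As $\tau$ is independent of $B$, Jensen's inequality yields
\[
\log U(r,0)\ge\E[\lambda S_\tau-A_\tau]\ge\lambda\sigma\sqrt{2/\pi}\;\E[\sqrt\tau]-C\eps ,
\]
which is positive for small $\eps$.
\end{proof}

For $z>0$ define
\begin{equation}\label{eq:p}
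p(r,z):=\lambda\E_{r,z}\big[G^z_{\tau_*}\one_{\{\tau_0<\tau_*\}}\big]
=\lambda\E_{r,z}\big[\Lambda_{\tau_0}U(R_{\tau_0},0)\one_{\{\tau_0<\tau_*\}}\big].
\end{equation}
The equality is the strong Markov property. This is the expression for $-U_z$ found in \cite[Proposition 3.11]{BDFG}. Clearly $0\le p\le\lambda U$, and $p=0$ on $\cS$.

\begin{lemma}[Non-degeneracy]\label{lem:nondeg}
For $r,z>0$ and $y\ge0$,
\begin{equation}\label{eq:subgrad}
U(r,y)\ge U(r,z)+(z-y)\,p(r,z).
\end{equation}
Suppose that $b\ge\beta$ on an open interval $I$, where $0<\beta<\infty$. Let $\eta$ be the exit time of $(R,Z)$ from $I\times(-\infty,\beta)$. Then
\begin{equation}\label{eq:plow}
p(r,z)\ge\lambda\E_{r,z}\big[\Lambda_{\tau_0}\one_{\{\tau_0<\eta\}}\big]>0,\qquad r\in I,\ 0<z<\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_*$ be the optimal time for $(r,z)$. By convexity of $y\mapsto e^{\lambda(s-y)^+}$,
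\[
G^y_{\tau_*}\ge G^z_{\tau_*}\big(1+\lambda(z-y)\one_{\{S_{\tau_*}\ge z\}}\big).
\]
On $\{\tau_*<\infty\}$ the events $\{S_{\tau_*}\ge z\}$ and $\{\tau_0<\tau_*\}$ coincide, because $b>0$. Taking expectations gives \eqref{eq:subgrad}. For \eqref{eq:plow}, note that $\{\tau_0<\eta\}$ has positive probability and is contained in $\{\tau_0<\tau_*\}$.
\end{proof}

\subsection{The Link with the Dividend Problem}\label{sec:link}

\begin{proposition}\label{prop:link}
For every $\nu\in\fM$ we have $V(r,z)=\int_0^zU(r,y)dy$. Consequently $b_\nu=b\in\fB$. The strategy $D^b$ is optimal from every $(r,z)\in\cO$.
\end{proposition}

\begin{proof}
Set $v(r,z):=\int_0^zU(r,y)dy$ and $N_t:=\Lambda_tv(R_t,Z_t)\one_{\{t<\tau_0\}}$. The process $N$ is continuous.

\emph{Step 1.} Let $f\ge0$ be continuous and $F(x):=\int_0^xf$. We claim that
\begin{equation}\label{eq:inter}
\E\big[F(z+X_t)\one_{\{S_t<z\}}\big]=\int_0^z\E\big[e^{\lambda(S_t-y)^+}f(K^y_t)\big]dy .
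\end{equation}
We have $K^y_t=y+X_t$ for $y>S_t$, and $K^y_t=K^0_t=S_t+X_t$ otherwise. So the part of the right-hand side where $y>S_t$ equals $\E[(F(z+X_t)-F(K^0_t))\one_{\{S_t<z\}}]$. By the reflection principle and Girsanov's theorem, $(S_t,K^0_t)$ has a density of the form $(s,x)\mapsto e^{-\lambda s}g_t(s+x)$ on $(0,\infty)^2$. The remaining part is therefore
\[
\int_0^ze^{-\lambda y}\int_0^\infty f(x)\int_{x+y}^\infty g_t(u)\,du\,dx\,dy
=\int_0^z\!\int_0^\infty F(x)e^{-\lambda y}g_t(y+x)\,dx\,dy .
\]
This equals $\E[F(K^0_t)\one_{\{S_t<z\}}]$, and \eqref{eq:inter} follows.

\emph{Step 2.} Conditioning on $W$ and using \eqref{eq:inter}, we get
\begin{equation}\label{eq:defect}
v(r,z)-\E_{r,z}[N_t]=\int_0^z\Big(U(r,y)-\E_r\big[G^y_tU(R_t,K^y_t)\big]\Big)dy\ge0 .
\end{equation}
Thus $N$ is a supermartingale. By the martingale property up to $\tau_*$, the integrand is at most
\[
\E_{r,y}\big[G^y_{\tau_*}\one_{\{\tau_*\le t\}}\big]\le\E[e^{2\lambda S_t}]^{1/2}\,\P_{r,y}(\tau_*\le t)^{1/2}.
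\]
If $(r,z)$ ranges over a compact subset of $\cC$, so do the points $(r,y)$ with $y\le z$. They stay at a positive distance from $\cS$, so $\P_{r,y}(\tau_*\le t)=O(t^m)$ uniformly, for every $m$. Hence \eqref{eq:defect} is $o(t)$ as $t\to0$, uniformly on compact subsets of $\cC$.

Let $\eta\le T\wedge\tau_0$ be a stopping time, with $T$ a constant, before which $(R,Z)$ stays in a fixed compact subset of $\cC$. Let $\eta_\delta:=\delta\lceil\eta/\delta\rceil$. By the Markov property at the multiples of $\delta$,
\[
0\le v(r,z)-\E[N_\eta]\le v(r,z)-\E[N_{\eta_\delta}]\le(T/\delta+1)\,o(\delta).
\]
So $\E[N_\eta]=v(r,z)$. By bounded convergence, this remains true if before $\eta$ the process merely avoids $\cS$ and stays in a fixed compact subset of $\cO$.

\emph{Step 3.} We show that $V\le v$. For a strategy $D$ write
\[
Y^D_t:=\Lambda_tv(R_t,Z^D_t)+\int_{[0,t]}\Lambda_s\,dD_s,\qquad Y^D_{0-}=v(r,z).
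\]
Integration by parts shows that, for any two strategies,
\begin{equation}\label{eq:close}
\Big|\int_{[0,t]}\Lambda_s\,d(D-D')_s\Big|\le\sup_{s\le t}|D_s-D'_s| .
\end{equation}
Let $D$ be admissible and $D':=\eps\lfloor D/\eps\rfloor\le D$. Up to $\tau^D$, the process $Y^{D'}$ is a supermartingale between consecutive jumps of $D'$, by Step 2 and the strong Markov property. It does not increase at a jump, since $v_z\ge1$. Induction over the jumps and monotone convergence give $\E\int_{[0,\tau^D]}\Lambda\,dD'\le v(r,z)$. By \eqref{eq:close}, $V\le v+\eps$.

\emph{Step 4.} We show that $D^b$ earns at least $v$. For large $n$ let
\[
\eta_n:=n\wedge\inf\{t:R_t\notin(1/n,n)\text{ or }Z_t\ge n\},\qquad 0<\eps<\min_{[1/n,n]}b .
\]
Define $D'$ on $[0,\eta_n]$ as follows: whenever the state is in $\cS$, pay the lump sum that brings the surplus to $b(R_t)-\eps$. Then $D^b\le D'\le D^b+\eps$, so $\eta_n\wedge\tau^{D'}\le\tau^{D^b}$. Each payment is at least $\eps$ and their total is at most $n$, so there are at most $n/\eps$ of them. By \eqref{eq:lip}, each lowers $Y^{D'}$ by at most
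\[
\int_{b(R_t)-\eps}^{b(R_t)}\big(U(R_t,y)-1\big)dy\le\eps(e^{\lambda\eps}-1).
\]
Between payments the mean of $Y^{D'}$ does not change, by Step 2. Stopping at $\eta_n\wedge\tau^{D'}$ and using \eqref{eq:close} and \eqref{eq:int}, we find
\[
v(r,z)-n(e^{\lambda\eps}-1)\le\E\int_{[0,\tau^{D^b}]}\Lambda_t\,dD^b_t+\eps
+\E\Big[\Lambda_{\eta_n}|Z_{\eta_n}|+\mu\int_{\eta_n}^\infty\Lambda_tdt\Big].
\]
Let $\eps\to0$ and then $n\to\infty$. The last expectation vanishes in the limit by Lemma \ref{lem:dom}.
\end{proof}

\subsection{Dependence on the Discount Measure}

Vague convergence means convergence of the integrals of continuous functions with compact support in $(0,\infty)$. Objects associated with $\nu_n$ carry the index $n$.

\begin{proposition}[Stability]\label{prop:stab}
Let $\nu_n\in\fM$ converge vaguely to $\nu$.
\begin{itemize}
\item[(i)] If $\nu=0$, then $b_n(r)\to\infty$ for every $r$.
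\item[(ii)] If $\nu\ne0$, then $U_n\to U$ pointwise, and $b_\nu(r)\le\liminf_nb_n(r)$ for every $r$.
\item[(iii)] If $\nu\ne0$ and, for infinitely many $n$, $b_n\ge\beta$ on a fixed open interval $I$, then $b_\nu\ge\beta$ on $I$.
\end{itemize}
\end{proposition}

\begin{proof}
By (R1), almost surely $\Lambda^n_t\to\Lambda_t$ for all $t$. The convergence is locally uniform in $t$, because these processes are monotone and the limit is continuous.

If $\nu=0$, then $\liminf_nU_n(r,z)\ge\E[e^{\lambda(S_1-z)^+}]>1$ for every $z$. This proves (i).

If $\nu\ne0$, there are $J$ and $c$ such that $\nu(J)\ge c$ and $\nu_n(J)\ge c$ for large $n$. Then
\[
|U_n(r,z)-U(r,z)|\le\E\Big[e^{\lambda S_T}\sup_{t\le T}|\Lambda^n_t-\Lambda_t|\Big]+\E[\Xi_T].
\]
Letting $n\to\infty$ and then $T\to\infty$ gives $U_n\to U$. If $z>\liminf_nb_n(r)$, then $U_n(r,z)=1$ infinitely often, so $U(r,z)=1$. This proves (ii).

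For (iii), take $r\in I$ and $0\le y<z<\beta$. By Lemma \ref{lem:nondeg}, for infinitely many $n$,
\[
U_n(r,y)\ge1+\lambda(z-y)\,\E_{r,z}\big[\Lambda^n_{\tau_0}\one_{\{\tau_0<\eta\}}\big].
\]
Neither $\tau_0$ nor $\eta$ depends on $n$. In the limit we get $U(r,y)>1$.
\end{proof}

\begin{proposition}[Compactness]\label{prop:comp}
Let $I\subset(0,\infty)$ be an open interval, $J\subset I$ a compact interval and $\beta\in(0,\infty)$. Then
\[
\sup\{\nu(J):\nu\in\fM,\ b_\nu\ge\beta\text{ on }I\}<\infty .
\]
\end{proposition}

\begin{proof}
Suppose that $b_n\ge\beta$ on $I$ and $2\le\nu_n(J)\to\infty$. Along a subsequence, the normalised restrictions of $\nu_n$ to $J$ converge weakly. If $r$ belongs to the support of the limit, the $\nu_n$-mass of every neighbourhood of $r$ tends to infinity.

Start from $(r,\beta/2)$, and let $\eta>0$ be the exit time of $(R,Z)$ from $I\times(0,\beta)$. By (R1), $x\mapsto L^x_\eta$ is a.s.\ bounded away from zero near $r$. Hence $\Lambda^n_\eta\to0$ a.s. The optimal stopping time for $\nu_n$ is at least $\eta$, and $\Lambda^n_t\le(\Lambda^n_\eta)^{1/2}(\Lambda^n_t)^{1/2}$ for $t\ge\eta$. Applying Lemma \ref{lem:dom} to $\nu_n/2$, with $c=1$, we obtain
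\[
1\le U_n(r,\beta/2)\le\E\big[(\Lambda^n_\eta)^{1/2}\,\Xi_0\big]\longrightarrow0,
\]
a contradiction.
\end{proof}

\section{Solution to the Inverse Problem}\label{sec:inverse}

We first prescribe the barrier at finitely many points.

\begin{proposition}\label{prop:finite}
Let $r_1,\dots,r_n>0$ be distinct and let $\beta_1,\dots,\beta_n\in(0,\infty)$. There is $\nu\in\fM$ such that $b_\nu(r_i)=\beta_i$ for every $i$, and $b_\nu=\infty$ elsewhere.
\end{proposition}

\begin{proof}
For $m\in[0,\infty)^n\setminus\{0\}$ set
\[
\nu_m:=\sum_{i=1}^nm_i\delta_{r_i},\qquad\Phi_i(m):=\frac1{b_{\nu_m}(r_i)}\in[0,\infty),
\]
and put $\Phi(0):=0$. By Lemma \ref{lem:b}, $b_{\nu_m}=\infty$ off $\{r_1,\dots,r_n\}$, and $\Phi_i(m)=0$ if $m_i=0$. Let $I_i$ be an open interval that contains $r_i$ and no other $r_j$. Then $b_{\nu_m}\ge\beta$ on $I_i$ if and only if $b_{\nu_m}(r_i)\ge\beta$.

Parts (ii) and (iii) of Proposition \ref{prop:stab} now show that $m\mapsto b_{\nu_m}(r_i)$ is lower and upper semicontinuous, respectively, at each $m\ne0$. Part (i) gives continuity of $\Phi$ at $0$. So $\Phi$ is continuous. By Proposition \ref{prop:comp} there is $M>0$ such that $m_i=M$ implies $b_{\nu_m}(r_i)<\beta_i$, whatever the other masses are.

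Thus, on the cube $[0,M]^n$, the function $\Phi_i-1/\beta_i$ is negative on the face $\{m_i=0\}$ and positive on the face $\{m_i=M\}$. The Poincar\'e--Miranda theorem \cite{Ku} states that $n$ continuous functions with these signs have a common zero $m$. Take $\nu=\nu_m$.
\end{proof}

\begin{theorem}\label{thm:main}
We have $\{b_\nu:\nu\in\fM\}=\fB$. In particular, for every $a\in\fB$ there is a discount measure for which $D^a$ is optimal in \eqref{eq:V} from every initial state, and for which $V_z(r,z)>1$ exactly when $z<a(r)$.
\end{theorem}

\begin{proof}
One inclusion is in Proposition \ref{prop:link}. For the other, let $a\in\fB$. By Proposition \ref{prop:finite} we may assume that $a$ is finite at infinitely many points. Choose distinct $r_1,r_2,\dots$ such that the points $(r_i,a(r_i))$ form a dense subset of
\[
\{(r,a(r)):a(r)<\infty\}.
\]
Proposition \ref{prop:finite} provides $\nu_n\in\fM$ with $b_n=a$ on $\{r_1,\dots,r_n\}$ and $b_n=\infty$ elsewhere.

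We have $b_n\ge a$, and $a$ is locally bounded away from zero. By Proposition \ref{prop:comp}, the masses $\nu_n(J)$ are bounded for each compact $J$. A subsequence therefore converges vaguely to a Radon measure $\nu$. Since $b_n(r_1)=a(r_1)<\infty$ for all $n$, Proposition \ref{prop:stab}(i) shows that $\nu\ne0$.

By Proposition \ref{prop:stab}(ii), every point $(r_i,a(r_i))$ lies in the stopping set of $\nu$. This set is closed, so $b_\nu\le a$. Conversely, fix $r$ and $0<\beta<a(r)$. By lower semicontinuity, $b_n\ge a\ge\beta$ on an open interval around $r$ that does not depend on $n$. Proposition \ref{prop:stab}(iii) gives $b_\nu(r)\ge\beta$. Hence $b_\nu=a$.
\end{proof}

\section{From Discount Measures to Discount Rates}\label{sec:rates}

In this section $\nu$ is any element of $\fM$ and $b=b_\nu$. We read off properties of $\nu$ from the geometry of $b$. We write $\cC^\circ:=\cC\cap\{z>0\}$.

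\subsection{The Discount Measure and Harmonic Measure}

We first remove the discounting by a Doob transform. Let $w(r):=r^{2k\theta/\gamma^2-1}e^{-2kr/\gamma^2}$, so that $R$ has generator $f\mapsto w^{-1}(\frac12\gamma^2rwf')'$. Let $h$ solve
\begin{equation}\label{eq:h}
\big(\tfrac12\gamma^2r\,w\,h'\big)'=w\,h\,\nu,\qquad h(1)=1,\quad h'(1+)=0,
\end{equation}
in the sense of measures. This is a linear Volterra equation. Its solution satisfies $h\ge1$, and $h'$ is locally of bounded variation. By the It\^o--Tanaka formula, $\Lambda_th(R_t)/h(r)$ is a positive local martingale. Up to the exit of $R$ from any compact interval it defines an equivalent measure $\P^h$, under which $(R,Z)$ has generator
\[
\cL^h=\cL+\gamma^2r\,\frac{h'}h\,\partial_r=q^{-1}\cG,
\]
where
\[
q:=w\,h^2e^{\lambda z},\qquad
\cG u:=\partial_r\big(\tfrac12\gamma^2r\,q\,u_r\big)+\partial_z\big(\tfrac12\sigma^2q\,u_z\big).
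\]
The operator $\cG$ is symmetric and locally uniformly elliptic, with locally Lipschitz coefficients. In particular, $\cG\varphi$ is bounded for every test function $\varphi$. We use the following standard facts (see \cite{GT,HKM} for the potential theory).
\begin{itemize}
\item[(P1)] The exit laws of $(R,Z)$ under $\P^h$ from relatively compact domains of $(0,\infty)\times\R$ are the harmonic measures of $\cG$. Locally bounded functions with the corresponding mean value property are continuous weak solutions of $\cG u=0$.
\item[(P2)] If $u\ge0$ is continuous on an open set and $\cG u=0$ in $\{u>0\}$, then $u\in H^1_{loc}$ and $\cG u$ is a nonnegative Radon measure carried by $\partial\{u>0\}$.
\item[(P3)] In the coordinates $(x,y)=(2\sqrt r/\gamma,\,z/\sigma)$, under both $\P$ and $\P^h$, the state is a planar Brownian motion with locally bounded drift. By Girsanov's theorem, its exit laws from the domains in (P1) are equivalent to classical harmonic measure, and the regular boundary points are the classical ones. In particular, a boundary point is regular if it lies on a nondegenerate segment contained in the complement of the domain.
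\end{itemize}

Set $\widetilde U:=U/h$ and $\widetilde p:=p/h$, with $p$ as in \eqref{eq:p}.

\begin{lemma}\label{lem:flux}
The function $p$ is continuous on $(0,\infty)^2$, strictly positive on $\cC^\circ$, and equal to $-U_z$. The distribution $\omega:=\cG\widetilde p$ on $(0,\infty)^2$ is a nonnegative measure carried by $\partial\cS$, and
\begin{equation}\label{eq:flux}
\int f(r)\,e^{-\lambda z}\,\omega(dr,dz)=\int f\,w\,h\,d\nu\qquad\text{for all Borel }f\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} The martingale property of $U$ and the strong Markov property in \eqref{eq:p} show that $\widetilde U$ and $\widetilde p$ have the mean value property under $\P^h$ in $\cC^\circ$. By (P1) they solve $\cG u=0$ there. Positivity of $p$ on $\cC^\circ$ follows from \eqref{eq:plow} and the lower semicontinuity of $b$.

Let $\xi_0\in\partial\cS$, and fix a small disc centred at $\xi_0$. In this disc, $p$ is at most a constant times the probability of leaving the disc before hitting $\cS$. The vertical half-line above $\xi_0$ lies in $\cS$, so $\xi_0$ is regular by (P3), and this probability tends to zero at $\xi_0$. Hence $p$ is continuous. Using \eqref{eq:subgrad} twice, with the roles of $y$ and $z$ exchanged, we get $U_z=-p$. By (P2), $\omega$ is a nonnegative measure on $\partial\cS$.

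\emph{Step 2.} It suffices to prove \eqref{eq:flux} for $0\le f\in C_c^\infty(0,\infty)$. The operator
\[
\mathcal T\varphi:=\cG(e^{-\lambda z}\varphi)
=\big(\tfrac12\gamma^2r\,wh^2\varphi_r\big)_r+wh^2\big(\tfrac12\sigma^2\varphi_{zz}-\mu\varphi_z\big)
\]
commutes with translations in $z$. Choose $\beta\in(0,1)$ with $b>\beta$ on the support of $f$. Let $0\le\chi\in C_c^\infty(0,\beta)$ have integral one, and put
\[
g_n(z):=\int_0^z\big(\chi(y)-\chi(y-n)\big)dy .
\]
As $\widetilde p=-\widetilde U_z$, an integration by parts gives
\[
\int fg_ne^{-\lambda z}d\omega=\iint\widetilde p\;\mathcal T(fg_n)
=\iint\widetilde U\,\mathcal T(f\chi)-\iint\widetilde U(r,z+n)\,\mathcal T(f\chi)(r,z)\,dr\,dz .
\]
The first term on the right is zero, because $f\chi$ is supported in $\cC^\circ$. Now let $n\to\infty$. On the left, $g_n\uparrow1$ on $[\beta,\infty)$. On the right, $\widetilde U(r,z+n)\to1/h(r)$ locally uniformly, by Lemma \ref{lem:U}. Using \eqref{eq:h} we conclude that
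\[
\int fe^{-\lambda z}d\omega=-\int\frac1h\big(\tfrac12\gamma^2r\,wh^2f'\big)'dr
=-\int\tfrac12\gamma^2r\,w\,h'f'\,dr=\int f\,w\,h\,d\nu .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:equiv}
Let $Q=J\times(0,n)$, where $J\Subset(0,\infty)$ is an open interval and $n>0$, and let $\xi\in\cC\cap Q$. On $Q$, the measure $\omega$ has the same null sets as the exit law of $(R,Z)$ from $\cC\cap Q$ under $\P_\xi$.
\end{lemma}

\begin{proof}
The open set $\cC\cap Q$ is connected, since it contains a strip $J\times(0,\eps)$ to which each of its points is joined by a vertical segment. All its boundary points are regular by (P3). Let $\Gamma$ be its Green function for $\cG$ with pole $\xi$, extended by zero. Then $\Gamma$ is continuous away from $\xi$, and $\cG\Gamma=\omega_\xi-\delta_\xi$, where $\omega_\xi$ is the harmonic measure of $\cG$. By (P1) and (P3), it is enough to compare $\omega$ with $\omega_\xi$.

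On $Q\setminus\{\xi\}$, let $(u_1,u_2)$ be either $(\widetilde p,\Gamma)$ or $(\Gamma,\widetilde p)$. Both functions are continuous, vanish on $\cS$, and are strictly positive solutions elsewhere. For $j\ge1$, (P2) applies to $(u_1-ju_2)^+$ and to $(ju_2-u_1)^+$. Therefore
\[
\cG u_1=j\,\cG u_2+\cG(u_1-ju_2)^+-\cG(ju_2-u_1)^+\le j\,\cG u_2+\cG(u_1-ju_2)^+ .
\]
Let $F$ be a compact $\cG u_2$-null set, and let $\varphi\ge\one_F$ be a test function on $Q\setminus\{\xi\}$. Then
\[
(\cG u_1)(F)\le\iint(u_1-ju_2)^+\,\cG\varphi\;dr\,dz .
\]
As $j\to\infty$, the functions $(u_1-ju_2)^+$ decrease to zero everywhere. So $(\cG u_1)(F)=0$, and $\cG u_1\ll\cG u_2$ by inner regularity.
\end{proof}

For $a\in\fB$ and $0<z<a(r)$, define
\[
T_a:=\inf\{t\ge0:Z_t\ge a(R_t)\},\qquad
\Pi^a_{r,z}(E):=\P_{r,z}\big(T_a<\tau_0,\ R_{T_a}\in E\big).
\]
This measure depends only on the curve $a$ and on the uncontrolled dynamics.

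\begin{theorem}\label{thm:hit}
Let $\nu\in\fM$ and $b=b_\nu$.
\begin{itemize}
\item[(i)] Whenever $0<z<b(r)$, the measures $\nu$ and $\Pi^b_{r,z}$ have the same null sets.
\item[(ii)] Suppose that $b$ is finite, continuous and of locally bounded variation on an open interval $I$. Then, on $I$, $\nu$ has the same null sets as $dr+|db|$, where $|db|$ is the total variation measure of $b$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:flux}, $\nu(E)=0$ if and only if $\omega(E\times(0,\infty))=0$.

(i) Apply Lemma \ref{lem:equiv} to $Q_n=(1/n,n)\times(0,n)$ for large $n$. The events that $(R,Z)$ hits $\cS$ before leaving $Q_n$ increase to $\{T_b<\tau_0\}$. Hence $\omega$ has the same null sets as the law of $(R_{T_b},Z_{T_b})$ on this event. Project on the first coordinate.

(ii) Take $J\Subset I$ and $n>\sup_Jb$ in Lemma \ref{lem:equiv}. Then $\cC\cap Q$ is a Jordan domain with rectifiable boundary, also in the coordinates of (P3). The F.\ and M.\ Riesz theorem \cite[Chapter VI]{GM} states that harmonic measure and arc length have the same null sets on the boundary of such a domain. So $\omega$ is equivalent to arc length on the graph of $b$ over $J$. The projection of arc length lies between $\frac12(dr+|db|)$ and $dr+|db|$.
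\end{proof}

\begin{corollary}\label{cor:rates}
\leavevmode
\begin{itemize}
\item[(i)] A function $a\in\fB$ is the optimal barrier of a discount rate if and only if $\Pi^a_{r,z}$ is absolutely continuous for one, equivalently every, $(r,z)$ with $0<z<a(r)$.
\item[(ii)] A function $a:(0,\infty)\to(0,\infty)$ of locally bounded variation is the optimal barrier of a discount rate if and only if it is locally absolutely continuous. Any such rate is a.e.\ strictly positive.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems \ref{thm:main} and \ref{thm:hit}(i). If $a$ is locally absolutely continuous, then $a=b_\nu$ for some $\nu$ by Theorem \ref{thm:main}. Every such $\nu$ is equivalent to Lebesgue measure by Theorem \ref{thm:hit}(ii).

Conversely, let $a=b_\nu$ have locally bounded variation, with $\nu\ll dr$. Suppose that $a$ is discontinuous at $r_0$. By lower semicontinuity, one of its one-sided limits at $r_0$ exceeds $a(r_0)$. So $\cC^\circ$ contains an open rectangle with one side in $\cS\cap\{r=r_0\}$. From inside this rectangle, the process leaves through that side with positive probability. Theorem \ref{thm:hit}(i) then gives $\nu(\{r_0\})>0$, which is impossible. Thus $a$ is continuous, and Theorem \ref{thm:hit}(ii) yields $|da|\ll\nu\ll dr$.
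\end{proof}

\subsection{Smooth Rates and Smooth Barriers}

We need the following result on the obstacle problem, due to Caffarelli \cite{Ca77,Ca98}; see \cite{FGS} for a variable right-hand side. Let $u\ge0$ solve $\Delta u=F\one_{\{u>0\}}$ near $0\in\partial\{u>0\}\subset\R^2$, where $F\in C^{1,\alpha}$ and $F(0)>0$. Then one of the following holds.
\begin{itemize}
\item[(A)] Near $0$, the set $\{u>0\}$ is one side of a $C^1$ curve, and $u$ is $C^2$ up to this curve.
\item[(B)] As $\delta\to0$, the functions $\delta^{-2}u(\delta\,\cdot)$ converge locally uniformly to a nonzero, nonnegative quadratic form.
\end{itemize}
In case (A), if $F$ is a $C^\infty$ function of the position and of $u$, then the curve is $C^\infty$ by \cite{KN}.

\begin{theorem}\label{thm:smooth}
Let $\nu\in\fM$, $b=b_\nu$, and let $I\subset(0,\infty)$ be an open interval.
\begin{itemize}
\item[(i)] Suppose that $b$ is finite on $I$ and belongs to $C^{m+1,\alpha}_{loc}(I)$, for an integer $m\ge0$ and $\alpha\in(0,1)$. Then $\nu$ has a strictly positive density $\rho\in C^{m,\alpha}_{loc}(I)$ on $I$, and
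\begin{equation}\label{eq:rho}
\rho(r)=\tfrac12\big(\sigma^2+\gamma^2r\,b'(r)^2\big)\,V_{zzz}(r,b(r)-).
\end{equation}
\item[(ii)] If $\nu$ has a strictly positive density $\rho\in C^\infty(I)$ on $I$, then $b$ is finite and $C^\infty$ on $I$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part 1: proof of (i).} The function $\widetilde p$ is a positive solution of $\cG u=0$ below the graph of $b$, and it vanishes on the graph. Over $I$ it is $C^{1,\alpha}$ up to the graph \cite[Section 8.11]{GT}. The boundary point lemma holds in $C^{1,\alpha}$ domains for divergence form operators with H\"older coefficients \cite{FG}, so $\widetilde p_z<0$ on the graph. There we also have $\widetilde p_r=-b'\,\widetilde p_z$. By the divergence theorem, $\omega$ is the measure on the graph with density
\[
-\tfrac12\,q\,\big(\sigma^2+\gamma^2r\,b'^2\big)\,\widetilde p_z
\]
with respect to $dr$. Inserting this in \eqref{eq:flux} and using $p=-V_{zz}$ gives \eqref{eq:rho}. In particular $\rho$ is strictly positive and belongs to $C^{0,\alpha}_{loc}(I)$.

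Suppose that $\rho\in C^{j-1,\alpha}_{loc}(I)$ for some $1\le j\le m$. Then $h\in C^{j+1,\alpha}_{loc}(I)$ by \eqref{eq:h}. Schauder theory \cite[Section 6.4]{GT} shows that $\widetilde p$ is $C^{j+1,\alpha}$ up to the graph. By \eqref{eq:rho}, $\rho\in C^{j,\alpha}_{loc}(I)$. Induction completes the proof.

\smallskip
\textbf{Part 2: proof of (ii).} We work in $I\times(0,\infty)$, where $h$ is smooth.

\emph{Step 1.} The distribution $\Theta:=e^{-\lambda z}\cG\widetilde U=wh\,(\cL-\rho)U$ vanishes on $\cC^\circ$. Since $e^{-\lambda z}\cG$ commutes with $\partial_z$, we have $\Theta_z=-e^{-\lambda z}\omega$. Integrating in $z$ and using \eqref{eq:flux}, we obtain
\[
-\rho\le(\cL-\rho)U\le0 .
\]
Hence $U\in W^{2,s}_{loc}$ for all $s<\infty$, and $U\in C^{1,\alpha}_{loc}$ for all $\alpha<1$. The derivatives of $U$ vanish a.e.\ on $\cS$, so
\begin{equation}\label{eq:obst}
\cL U=\rho\,U\,\one_{\{U>1\}}\quad\text{a.e.}
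\end{equation}

\emph{Step 2.} Fix $r_0\in I$. We show that $b(r_0)<\infty$. Choose $\eps,\delta\in(0,1)$, independent of $z_0>1$, such that $[r_0-\delta,r_0+\delta]\subset I$ and
\[
\varphi:=\eps\big((r-r_0)^2+(z-z_0)^2\big)
\]
satisfies $\cL\varphi\le\rho$ in the disc of radius $\delta$ around $(r_0,z_0)$. Suppose that $(r_0,z_0)\in\cC$. The function $U-1-\varphi$ is positive at the centre and nonpositive on $\cS$. By \eqref{eq:obst} it is an $\cL$-subsolution in the part of the disc that lies in $\cC$. The maximum principle gives $U-1\ge\eps\delta^2$ at some point of the circle. By Lemma \ref{lem:U}, this is impossible for large $z_0$.

\emph{Step 3.} Use the coordinates $(x,y)$ of (P3), translated so that $(r_0,b(r_0))$ is the origin. In these coordinates $\cL=\frac12\Delta+\nabla\Psi\cdot\nabla$ for a smooth function $\Psi$. By \eqref{eq:obst}, $u:=e^\Psi(U-1)$ solves
\[
\Delta u=\Big(2\rho\,e^\Psi+\big(2\rho+\Delta\Psi+|\nabla\Psi|^2\big)u\Big)\one_{\{u>0\}} .
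\]
So (A) or (B) holds at the origin. We rule out (B).

The limiting form in (B) vanishes on $\{x=0,\,y\ge0\}$, so it is a positive multiple of $x^2$. Hence the points of $\{y=|x|\}$ in a punctured neighbourhood of the origin belong to $\cC$. So do the points below them and the points below the origin. Thus, for small $\delta$, the sector
\[
\Sigma:=\{y<|x|,\ x^2+y^2<\delta^2\}
\]
satisfies $\overline\Sigma\setminus\{0\}\subset\cC^\circ$. Take polar coordinates $(s,\vartheta)$, with $\vartheta$ measured from the downward axis. The function $H:=s^{2/3}\cos(2\vartheta/3)$ is harmonic and positive in $\Sigma$, vanishes on its straight sides, and has $|\nabla H|=\frac23s^{-1/3}$. Therefore
\[
\Delta\big(H^{5/4}\big)=\frac{|\nabla H|}{4H}\,\big|\nabla\big(H^{5/4}\big)\big|\ge\frac1{6s}\,\big|\nabla\big(H^{5/4}\big)\big| .
\]
The drift of $\cL^h$ is bounded, so $\cL^h(H^{5/4})\ge0$ in $\Sigma$ if $\delta$ is small. Since $\widetilde p$ is bounded away from zero on the circular side, the maximum principle gives $\widetilde p\ge cH^{5/4}$ in $\Sigma$ for some $c>0$. In particular $\widetilde p\ge cs^{5/6}$ on the downward axis. But $p=-U_z$ vanishes at the origin and, by Step 1, is H\"older continuous of every order below one. This is a contradiction.

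\emph{Step 4.} Hence (A) holds, and $\partial\cS$ is a $C^\infty$ curve near $(r_0,b(r_0))$. The gradient of $U$ vanishes along this curve. If the tangent at $(r_0,b(r_0))$ were vertical, differentiation along the curve would give $\nabla p=-\partial_z\nabla U=0$ at that point, from the side of $\cC$. This contradicts Hopf's lemma for $\widetilde p$. So the curve is locally the graph of a $C^\infty$ function of $r$. Since $\cS=\{z\ge b(r)\}$, this function is $b$.
\end{proof}

\begin{corollary}\label{cor:smooth}
The optimal barriers of the strictly positive $C^\infty$ discount rates on $(0,\infty)$ are exactly the $C^\infty$ functions $a:(0,\infty)\to(0,\infty)$.
\end{corollary}

\begin{proof}
Such a rate has such a barrier by Lemma \ref{lem:b} and Theorem \ref{thm:smooth}(ii). Conversely, such a function equals $b_\nu$ for some $\nu$ by Theorem \ref{thm:main}, and Theorem \ref{thm:smooth}(i) applies for every $m$.
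\end{proof}

\section{Concluding Remarks}\label{sec:final}

\subsection{Some Comments on the Predictions of the Model}

Each of the curves $1+r$, $2+\sin r$ and $e^{-1/r}$ is the optimal barrier for a smooth, strictly positive discount rate. This holds for every choice of $\mu,\sigma,k,\theta,\gamma$ allowed in Section \ref{sec:setting}. Without information on time preferences, a smooth positive barrier therefore rules out no value of these parameters. The conclusion that a firm should keep less cash when interest rates are high depends on the monotonicity assumed for $\rho$.

Optimality under a discount rate does impose restrictions at small scales. A positive decreasing curve with a jump, or a continuous one containing a Cantor staircase, is the barrier of a discount measure but of no discount rate.

\subsection{On the Case of Monotone Rates}

Under the assumptions of \cite{BDFG}, the barrier is finite and nonincreasing on $(0,\infty)$ \cite[Lemma 3.8 and Proposition 3.14]{BDFG}. Corollary \ref{cor:rates} improves the continuity proved there to local absolute continuity. Theorem \ref{thm:smooth} gives $b\in C^\infty(0,\infty)$ for the rates $r$, $r_0+r$ and $\sqrt{r_0+r}$, with $r_0>0$, considered in that paper.

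The rate behind a decreasing barrier need not be monotone. To see this, let $\rho$ be smooth, positive, nondecreasing and not constant. The comparison theorem for $R$ gives $U_r\le0$, and in $\cC^\circ$
\[
\big(\cL+\tfrac12\gamma^2\partial_r-k-\rho\big)U_r=\rho'\,U\ge0 .
\]
By the strong maximum principle, $U_r<0$ in $\cC^\circ$. By Hopf's lemma, $U_{rz}>0$ on the barrier, where also $U_{zz}>0$ by \eqref{eq:rho}. Differentiating $U_z(r,b(r))=0$ gives $b'=-U_{rz}/U_{zz}<0$ everywhere. A constant rate has a constant barrier. Hence a smooth, positive, strictly decreasing curve with a critical point is the barrier of a smooth positive rate, but of no nondecreasing rate.

We have not characterised the barriers of nondecreasing rates. Nor have we treated correlated Brownian motions, since independence is used in Lemma \ref{lem:dom} and throughout Section \ref{sec:OS}.

\end{document}
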